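\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ba}{\boldsymbol{\alpha}}

\begin{document}

\title{Regression Discontinuity under Self-selection:\\ How Many Covariate Cells Can Be Adjusted For?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When units sort around the cutoff of a regression discontinuity (RD) design, the direct effect is identified by reweighting on the covariate that drives the sorting. This covariate is often a label, such as an advertiser or a school, with a large number $d$ of values. We ask how large $d$ can be. Suppose that the cells have comparable sizes and that, in each cell, the regression function and the density of the running variable are $s$-smooth on either side of the cutoff. We prove that the weighted average treatment effects of \citet{PN} can be estimated at the usual RD rate $n^{-s/(2s+1)}$ if and only if $d=O(n/(\log n)^{1+1/s})$. At this threshold almost every cell has no observation within the usual bandwidth. No choice of target population moves the threshold, but beyond it the choice is decisive. With $d\asymp n$, the three estimands of Peng and Ning admit no polynomial rate, whereas the effect on a matched population loses exactly the factor $(\log n)^{(s+1)/(2s+1)}$. The matched population has the fastest rate of all populations for every $d\le n^2$. Below the threshold, our estimator for the entire population is asymptotically normal and equivalent to an oracle that knows the selection weights.
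\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design compares units just above and just below a cutoff \citep{HTV}. If the regression function has smoothness $s$, its jump is estimated at the rate $r_n=n^{-s/(2s+1)}$ from the roughly $nh$ observations within a bandwidth $h\asymp n^{-1/(2s+1)}$ \citep{Porter}. Under self-selection the two sides have different covariate distributions, and the jump mixes the effect of the treatment with a change of composition. \citet{PN} remove the latter by averaging the covariate-specific jumps over one target population. They propose three such weighted average treatment effects (WATEs), and they estimate the weights by smoothing over a continuous covariate. In the settings that motivate their work, however, the natural selection variable cannot be smoothed over.

\begin{example}[Advertisers]
An advertisement is displayed when its score passes a reserve. Some advertisers tune their bids to the reserve and others do not. To compare like with like, one would condition on the advertiser, or on the advertiser and the keyword. Each such cell may appear in only a few auctions.
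\end{example}

\begin{example}[Schools]
A scholarship is awarded above a test score, and some schools coach their marginal students. One would condition on the school and the cohort, although a typical cohort has nobody very close to the cutoff.
\end{example}

In this paper we ask how many cells one can adjust for. The effective sample size suggests the answer $d\lesssim nh=n^{2s/(2s+1)}$, and we show that this is indeed a limit for all estimators that work within the bandwidth. The true answer is much larger. The rate $r_n$ is attainable if and only if
\begin{equation}\label{threshold}
d=O\Big(\frac{n}{(\log n)^{1+1/s}}\Big).
\end{equation}
For $s=2$, the limit is $n/(\log n)^{3/2}$ instead of $n^{4/5}$. Nothing is assumed about how the cells are related to one another. The gain comes from a condition that Peng and Ning already impose: the density of the running variable is as smooth as the regression function on each side of the cutoff. Without smoothness of the density, $n^{2s/(2s+1)}$ is a limit for every estimator.

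We also determine what happens beyond \eqref{threshold}. Let $\Lambda=(d/n)^s\log^{s+1}(en^2/d)$. For the three estimands of Peng and Ning, the minimax error is $r_n e^{\Theta(\Lambda)}$ until $d$ reaches the order $n/\log n$, and it is $n^{-\Theta(1/\log\log n)}$ when $d\asymp n$. For a fourth target, which we call the matched population, it is of the exact order $r_n(1+\Lambda)^{1/(2s+1)}$ for all $d\le n^2$. The latter lower bound holds even if the effect is constant, so no target population does better.

Our work is related to the literature on RD designs with covariates. \citet{FH} allow the covariate distribution to jump, and reach the one-dimensional rate with a fixed number of covariates by using smoothness in the continuous ones. \citet{CG} obtain such rates for general integrals over submanifolds, again with smoothness in all directions. \citet{CCE} characterize the identified weighted effects in fuzzy designs. \citet{CCFT}, \citet{KR} and \citet{MSY} adjust for covariates that are balanced at the cutoff, so that adjustment serves precision and is not needed for identification. The closest work on many cells is that of \citet{ZBHK}, who study a binary treatment with overlap. Under a homogeneous effect they obtain the mean squared error $1/n+d/n^2$. Replacing $n$ by $nh$ gives the condition $d\lesssim nh$ that we improve. For dose-response curves, \citet{BK} use higher-order corrections localized with one bandwidth in the treatment. Our corrections give different bandwidths to the different observations in a tuple. We know of no earlier result that permits $d\gg nh$ at the rate $r_n$, or that identifies the threshold.

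Several of our tools are borrowed. Truncating a product of multiscale expansions along a hyperbola goes back to \citet{Smolyak}. Related truncations were used to estimate functionals by \citet{KP} and \citet{RLTV}. Unbiased estimation of an approximating polynomial, and lower bounds by matching moments, are as in \citet{LNS}, \citet{JVHW} and \citet{WY}. Priors that couple the signs of two nuisance functions appear in \citet{RTLV} and \citet{KBRW}. In our lower bounds the coupling runs across logarithmically many different scales, and this produces the power of the logarithm in \eqref{threshold}.

Section~\ref{sec_design} sets up the model and the estimands. Section~\ref{sec_est} constructs the estimator, and Section~\ref{sec_theory} states the results. Section~\ref{sec_fuzzy} treats fuzzy designs and Section~\ref{sec_disc} concludes. The appendix contains the proofs.

\section{Sharp RD Design}\label{sec_design}

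\subsection{Problem Setup and Smoothness Assumption}

We observe $n$ independent copies $O_i$ of $O=(Y,X,Z)$. The running variable $X$ lies in $[-1,1]$, the treatment is $T=\one(X>0)$, and the covariate $Z$ lies in $\{1,\dots,d\}$. Define $f$, $f_Z$ and $m$ by
\[
\PP(X\in dx,\,Z=z)=d^{-1}f(x,z)\,dx,\qquad f_Z(z)=\int_{-1}^1 f(x,z)\,dx,\qquad m(x,z)=\EE(Y\mid X=x,Z=z).
\]
Fix $s>0$ and $B\ge4$, and put $\ell=\lceil s\rceil-1$. The H\"older norm $\|\cdot\|_s$ on an interval is the sum of the supremum norms of the derivatives of orders $0,\dots,\ell$ and the $(s-\ell)$-H\"older constant of the $\ell$th derivative.

\begin{assumption}[Smoothness and overlap]\label{ass}
For every $z$, on each of the intervals $[-1,0)$ and $(0,1]$,
\[
\|f(\cdot,z)\|_s\le B,\qquad \|m(\cdot,z)\|_s\le B,\qquad f(\cdot,z)\ge 1/B .
\]
Moreover, $\EE(Y^4\mid X,Z)\le B$.
\end{assumption}

Let $\cP_d$ be the class of distributions that satisfy Assumption~\ref{ass}. It is the categorical version of the conditions in Section~4 of \citet{PN}, who give both $f$ and $m$ three one-sided derivatives. As there, the joint density is bounded above and below, so every cell has probability of order $1/d$. Write
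\[
f_1(z)=f(0^+,z),\quad f_0(z)=f(0^-,z),\quad m_1(z)=m(0^+,z),\quad m_0(z)=m(0^-,z).
\]
Self-selection means that $f_1$ and $f_0$ may differ, in a way that varies freely with $z$.

\subsection{Weighted Average Treatment Effects}

Let $\Delta(z)=m_1(z)-m_0(z)$. Under the conditional continuity assumption of \citet{PN}, this is the direct effect at the cutoff in cell $z$. Given weights $w$, define
\[
\tau[w]=\frac{\sum_z w(z)\Delta(z)}{\sum_z w(z)} .
\]
Their estimands for the entire, the locally untreated and the locally randomized population are
\[
\tau_1=\tau[f_Z],\qquad \tau_2=\tau[f_0],\qquad \tau_3=\tfrac12\big(\tau[f_0]+\tau[f_1]\big).
\]
We add the effect on the \emph{matched population},
\[
\tau_4=\tau[f_0f_1].
\]
To obtain this population, draw one unit just above the cutoff and one just below it, and condition on their belonging to the same cell.

We also consider the constant effect model $\cP_d^{c}\subset\cP_d$, in which
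\begin{equation}\label{const}
m(x,z)=\tau\one(x>0)+G(x,z),\qquad \|G(\cdot,z)\|_s\le B\ \text{ on }[-1,1].
\end{equation}
In this model every WATE equals $\tau$.

If $f_0=f_1$, then $\tau_2$ and $\tau_3$ equal the standard RD estimand. They can then be estimated at the rate $r_n$ for any $d$ by ignoring $Z$. For these two estimands, any dependence of the rate on $d$ is therefore a cost of self-selection.

\section{Nonparametric Estimation}\label{sec_est}

Let $q_t=m_tf_t$ and $\theta_z=(f_Z,f_1,f_0,q_1,q_0)(z)\in\mathbb R^5$. For a function $\phi$ of five variables, put $S[\phi]=d^{-1}\sum_z\phi(\theta_z)$. Then $\tau[w]=S[w\Delta]/S[w]$, with $\Delta=q_1/f_1-q_0/f_0$.

Take a bounded kernel $K$ supported in $(0,1]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k\le\ell$. Put $K_h(x)=K(x/h)/h$ and
\[
V_h(O;z)=d\,\one(Z=z)\big(1,\ K_h(X),\ K_h(-X),\ YK_h(X),\ YK_h(-X)\big).
\]
Taylor's formula gives, in the maximum norm,
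\begin{equation}\label{kbias}
|\EE V_h(O;z)-\theta_z|\le Ch^s,\qquad 0<h\le1 .
\end{equation}

Consider first the product $S[q_1f_0]$. The direct estimator uses pairs of observations from one cell that both lie within $h$ of the cutoff. There are about $n^2h^2/d$ such pairs, which is fewer than $nh$ when $d\gg nh$. To use more pairs, we expand each factor over a range of bandwidths. Choose a coarse bandwidth $b$ and an integer $J\ge0$, and set
\[
h_j=2^{-j}b,\qquad h=h_J,\qquad W_0=V_{h_0},\qquad W_j=V_{h_j}-V_{h_{j-1}}\quad(j\ge1).
\]
The mean of $W_j$ is $O(2^{-js})$, so the term with indices $(j,j')$ contributes $O(2^{-(j+j')s})$ to the product. We keep the terms with $j+j'\le J$. An observation very close to the cutoff may then be paired with one that is far from it.

In general, write $W_{j,\alpha}$ for the coordinates of $W_j$, $(n)_r=n!/(n-r)!$, and $|\bj|=j_1+\dots+j_r$ for $\bj\in\{0,1,\dots\}^r$. For a monomial $\phi(v)=v_{\alpha_1}\cdots v_{\alpha_r}$, define
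\begin{equation}\label{Shat}
\hat S[\phi]=\frac1d\sum_{z=1}^d\ \frac1{(n)_r}\sum_{i_1,\dots,i_r\text{ distinct}}\ \sum_{|\bj|\le J}\ \prod_{l=1}^rW_{j_l,\alpha_l}(O_{i_l};z).
\end{equation}
Extend $\hat S$ linearly to polynomials, with $\hat S[1]=1$.

For $w=f_0f_1$, the function $w\Delta$ is already a polynomial, and we put $\phi_w=q_1f_0-q_0f_1$. For $w\in\{f_Z,f_0,f_1\}$, choose a degree $D\ge2$ and put
\[
\phi_w=w\,\{q_1p_D(f_1)-q_0p_D(f_0)\},\qquad p_D(v)=\frac1B\sum_{k=0}^{D-2}\Big(1-\frac vB\Big)^k .
\]
The polynomial $p_D$ approximates the reciprocal:
\begin{equation}\label{approx}
1/v-p_D(v)=v^{-1}(1-v/B)^{D-1}.
\end{equation}
Our estimator is
\begin{equation}\label{est}
\hat\tau[w]=\hat S[\phi_w]\big/\hat S[w],
\end{equation}
clipped to $[-3B,3B]$ and set to zero if the denominator vanishes. This defines $\hat\tau_1,\dots,\hat\tau_4$.

The tuples in \eqref{Shat} need not be enumerated. Up to factorials, the sums are read off from the coefficients of $\prod_{i:Z_i=z}\{1+\sum_{j\le J}\sum_\alpha y_\alpha\xi^jW_{j,\alpha}(O_i;z)\}$, truncated at degree $D$ in $y$ and degree $J$ in $\xi$. We always take $D,J=O(\log n)$, so the estimator needs $n(\log n)^{O(1)}$ arithmetic operations.

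\section{Theoretical Results}\label{sec_theory}

Throughout, $1\le d\le n^2$ and
\[
r_n=n^{-s/(2s+1)},\qquad N=\frac nd,\qquad L=\log(enN),\qquad \Lambda=\frac{L^{s+1}}{N^s}.
\]
Thus $N$ is the average cell size, and $L\asymp\log n$ when $d\le n$. The minimax error is
\[
\cR(\tau;\cP)=\inf_{\hat\tau}\sup_{P\in\cP}\big\{\EE_P(\hat\tau-\tau)^2\big\}^{1/2}.
\]
The positive constants $c$, $C$ and $n_0$ depend only on $s$, $B$ and $K$, and all statements are for $n\ge n_0$. The upper bounds are attained by \eqref{est}, with the tuning parameters given in the proofs. Our first theorem concerns the estimands of Peng and Ning.

\begin{thm}\label{thm1}
Let $k\in\{1,2,3\}$.
\begin{enumerate}
\item[(a)] If $N\ge L$, then
\[
c\,r_n\,e^{c\Lambda}\le\cR(\tau_k;\cP_d)\le C\,r_n\,e^{C\Lambda}.
\]
\item[(b)] For every $d$, with $M=\log n/\log(e+N^{-1}\log n)$,
\[
c\,e^{-CM}\le\cR(\tau_k;\cP_d)\le C\,e^{-cM}.
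\]
\end{enumerate}
\end{thm}

The second theorem gives the exact order for the matched population and for a constant effect.

\begin{thm}\label{thm2}
For every $d$,
\[
c\,r_n(1+\Lambda)^{1/(2s+1)}\le\cR(\tau;\cP^c_d)\le\cR(\tau_4;\cP_d)\le C\,r_n(1+\Lambda)^{1/(2s+1)} .
\]
\end{thm}

Every weighted average of the $\Delta(z)$ equals $\tau$ on $\cP_d^c$, however its weights depend on the distribution. The lower bound of Theorem~\ref{thm2} therefore applies to every WATE. Since $\Lambda=O(1)$ is equivalent to \eqref{threshold}, and implies $N\ge L$ for large $n$, we obtain the following.

\begin{cor}\label{cor1}
Each of $\tau_1,\dots,\tau_4$ can be estimated at the rate $r_n$ uniformly over $\cP_d$ if and only if $d=O(n/(\log n)^{1+1/s})$. If this condition fails, no WATE can be estimated at that rate.
\end{cor}

Table~\ref{tab} shows how the estimands separate beyond the threshold. Uniformly consistent estimation of $\tau_1,\tau_2,\tau_3$ is possible exactly when $d\le n^{1+o(1)}$, and of $\tau_4$ exactly when $d=o(n^2)$.

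\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Number of cells & $\tau_1,\tau_2,\tau_3$ & $\tau_4$, or a constant effect\\
\midrule
$d\lesssim n/(\log n)^{1+1/s}$ & $r_n$ & $r_n$\\
$n/(\log n)^{1+1/s}\ll d\ll n/\log n$ & $r_ne^{\Theta(\Lambda)}$ & $r_n\Lambda^{1/(2s+1)}$\\
$d\asymp n$ & $n^{-\Theta(1/\log\log n)}$ & $r_n(\log n)^{(s+1)/(2s+1)}$\\
$d\asymp n^{1+\kappa}$, $0<\kappa<1$ & $1$ & $r_n^{1-\kappa}(\log n)^{(s+1)/(2s+1)}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax root mean squared error.}\label{tab}
\end{table}

Below the threshold, not knowing the cell parameters has no first-order cost. An oracle who knew them could form the augmented inverse weighted statistic
\[
\tilde\tau=\frac1n\sum_{i=1}^n\Big[\Delta(Z_i)+\frac{f_Z(Z_i)}{f_1(Z_i)}K_h(X_i)\{Y_i-m_1(Z_i)\}-\frac{f_Z(Z_i)}{f_0(Z_i)}K_h(-X_i)\{Y_i-m_0(Z_i)\}\Big].
\]

\begin{thm}\label{thm3}
Consider any sequence of distributions in $\cP_{d_n}$ with $\Lambda\to0$. Let $nh\to\infty$ and $nh^{2s+1}=O(1)$. Take $D=\lceil B^2\log n\rceil+1$, and let $J\ge0$ be the least integer with $b=2^Jh\ge\Lambda^{-1/(2s)}L/N$. Then
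\[
\hat\tau_1=\tilde\tau+o_p\big((nh)^{-1/2}\big).
\]
Suppose also that $nh^{2s+1}\to0$, and that $\Var(Y\mid X=x,Z=z)$ tends to $\sigma_1^2(z)$ as $x\downarrow0$ and to $\sigma_0^2(z)$ as $x\uparrow0$, uniformly in $z$ and $n$, with limits bounded away from zero. Then $(nh/\Sigma_n)^{1/2}(\hat\tau_1-\tau_1)$ is asymptotically standard normal, where
\[
\Sigma_n=\Big(\int K^2\Big)\,\frac1d\sum_zf_Z(z)^2\Big\{\frac{\sigma_1^2(z)}{f_1(z)}+\frac{\sigma_0^2(z)}{f_0(z)}\Big\}.
\]
\end{thm}

For $s=2$, the local linear equivalent kernel and homoscedastic errors, each of the two terms of $\Sigma_n$ is the discrete form of the variance stated in Corollary~1 of \citet{PN} for pre-treatment covariates. Here it is reached under self-selection, with a number of cells that is nearly proportional to $n$.

Our estimator uses observations far outside the bandwidth, and it uses the smoothness of the density. Neither can be avoided.

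\begin{prop}\label{prop}
\begin{enumerate}
\item[(a)] Let $0<\bar h\le1/2$. Any estimator that uses only the $Z_i$ and those $(X_i,Y_i)$ with $|X_i|\le\bar h$ has worst-case root mean squared error at least $c\min\{1,\sqrt d/(n\bar h)\}$ over $\cP_d^c$.
\item[(b)] Replace $\|f(\cdot,z)\|_s\le B$ by $f\le B$ in the definition of $\cP^c_d$. If $d\ge n^{2s/(2s+1)}$, the minimax error for $\tau$ is then at least $c(d/n^2)^{s/(2s+2)}$.
\end{enumerate}
\end{prop}

Part (a) covers local polynomial regression with cell fixed effects. It also covers weighted local linear regression when the weights are estimated within the window. In (a) with $\bar h\asymp n^{-1/(2s+1)}$, and in (b), the rate $r_n$ requires $d=O(n^{2s/(2s+1)})$.

\section{Extension to Fuzzy RD Design}\label{sec_fuzzy}

Suppose now that $T$ is observed and need not equal $\one(X>0)$. Write $\tau_k^Y$ and $\tau_k^T$ for the functional $\tau_k$ with outcome $Y$ and with outcome $T$. The ratios $\tau_k^Y/\tau_k^T$, $k\le 3$, are the observable quantities in the fuzzy identification theorem of \citet{PN}.

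\begin{cor}
Consider the distributions for which both $(Y,X,Z)$ and $(T,X,Z)$ satisfy Assumption~\ref{ass} and $\tau_k^T\ge1/B$. Over this class, the minimax error for $\tau_k^Y/\tau_k^T$ obeys the bounds of Theorem~\ref{thm1} if $k\le3$, and those of Theorem~\ref{thm2} if $k=4$.
\end{cor}

\begin{proof}
The error of $\hat\tau_k^Y/\max(\hat\tau_k^T,1/B)$ is at most $C(|\hat\tau_k^Y-\tau_k^Y|+|\hat\tau_k^T-\tau_k^T|)$. For the lower bounds, note that the class contains the sharp designs, where $\tau_k^T=1$.
\end{proof}

\section{Discussion}\label{sec_disc}

Self-selection on a label can be removed at the usual RD rate exactly when the cells contain at least of order $(\log n)^{1+1/s}$ observations, counted over the whole range of the running variable. With smaller cells, the target population determines what can be learned, and the matched population is the most favorable one.

The results have limits. Theorem~\ref{thm1} determines the exponents only up to constant factors. The estimator takes $s$ and $B$ as known, and we have not studied its finite-sample performance. The cells must have comparable probabilities, although cells known to be large can be split at random without changing $\tau_1,\tau_2,\tau_3$. Finally, the threshold \eqref{threshold} is proved for a density and a regression function of equal smoothness. Proposition~\ref{prop}(b) shows that it can change when they differ.

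\appendix

\section{Proofs}

The constants $c$ and $C$ may change between occurrences. We begin with some elementary facts.

\begin{lemma}\label{lemcount}
Let $J\ge0$ and $r\ge1$ be integers, $0<\rho<1$ and $x\ge0$.
\begin{enumerate}
\item[(i)] $\sum_{|\bj|\ge J}\rho^{|\bj|}\le\binom{J+r-1}{r-1}\rho^J(1-\rho)^{-r}$, where $\bj\in\{0,1,\dots\}^r$.
\item[(ii)] $\sum_{k\ge0}\binom{J+k}k\rho^k=(1-\rho)^{-J-1}$ and $\sum_{k\ge0}\binom{J+k}kx^k/k!\le e^{x+2\sqrt{Jx}}$.
\item[(iii)] Let $e_{j,\alpha}$, $1\le\alpha\le5$, be vectors in a Hilbert space with $|\langle e_{j,\alpha},e_{j',\alpha'}\rangle|\le A2^{-|j-j'|/2}$. Then
\[
\Big\|\sum_{\bj,\ba}c_{\bj,\ba}\,e_{j_1,\alpha_1}\otimes\dots\otimes e_{j_r,\alpha_r}\Big\|^2\le(30A)^r\sum_{\bj,\ba}c_{\bj,\ba}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $\bj$ with $|\bj|\ge J$ is the sum of a nonnegative vector and one of the $\binom{J+r-1}{r-1}$ vectors with sum $J$. (ii) The identity is the negative binomial series. Since $\binom{J+k}k=\sum_i\binom Ji\binom ki$, the second series equals $e^x\sum_i\binom Jix^i/i!\le e^x\sum_i(Jx)^i/(i!)^2\le e^{x+2\sqrt{Jx}}$. (iii) The Gram matrix has absolute row sums at most $30A$. Its $r$th tensor power thus has operator norm at most $(30A)^r$.
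\end{proof}

All the upper bounds follow from the next lemma.

\begin{lemma}\label{lemmain}
Let $2\le D\le n/2$, and let $\phi$ be a real polynomial of degree at most $D$. Suppose that $|\phi(v)|\le A$ whenever $v\in\mathbb C^5$ and $|v-\theta_z|\le1/(2B)$ for some $z$. There are constants $C$ and $b_*\le1$, depending only on $s,B,K,A$, such that for $b\le b_*$,
\begin{equation}\label{lin}
\hat S[\phi]-S[\phi]=\frac1{nd}\sum_{i=1}^n\sum_{z=1}^d\nabla\phi(\theta_z)^\top\{V_h(O_i;z)-\theta_z\}+R .
\end{equation}
The first term on the right has mean $O(h^s)$ and variance $O(1/(nh))$, and
\begin{align}
|\EE R|&\le Ch^s\sum_{k=1}^{D-1}\binom{J+k}k(Cb^s)^k,\label{Rmean}\\
\Var R&\le\frac C{nh}\Big\{b^{2s}+\sum_{k=1}^{D-1}\Big(\frac{C(J+k)}{Nb}\Big)^k\Big\}.\label{Rvar}
\end{align}
\end{lemma}

\begin{proof}
\emph{Coefficients.} For $j\ge0$ let $\mu_j(z)=\EE W_j(O;z)$, and let $\mu(\xi;z)=\sum_{j\ge0}\mu_j(z)\xi^j$. We often omit $z$. By \eqref{kbias},
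\[
|\mu_0-\theta_z|\le Cb^s,\qquad|\mu_j|\le Cb^s2^{-js}\quad(j\ge1),\qquad\mu(1)=\theta_z .
\]
On the disc $|\xi|\le2^{s/2}$ we therefore have $|\mu(\xi)-\theta_z|\le Cb^s\le1/(4B)$ if $b_*$ is small. For $\ba\in\{1,\dots,5\}^r$ write $\partial_{\ba}=\partial_{\alpha_1}\cdots\partial_{\alpha_r}$. Cauchy's inequality gives
\begin{equation}\label{cauchy}
|\partial_{\ba}\phi(v)|/r!\le A(4B)^r\qquad\text{when }|v-\theta_z|\le1/(4B).
\end{equation}
For a power series $F(\xi)$, let $[F]_k$ be the sum of its coefficients of orders $0,\dots,k$. Cauchy's inequality in $\xi$ gives $|[F]_k|\le C\sup_{|\xi|\le2^{s/2}}|F(\xi)|$ for all $k$. Hence the numbers $c_{\ba,k}(z)=[\partial_{\ba}\phi(\mu(\xi;z))/r!]_k$ satisfy
\begin{equation}\label{coef}
|c_{\ba,k}(z)|\le C^r\quad(r\ge1),\qquad|c_{\alpha,k}(z)-\partial_\alpha\phi(\theta_z)|\le Cb^s\quad(r=1).
\end{equation}

\emph{Hoeffding decomposition.} In \eqref{Shat}, write each $W_j$ as $\mu_j+(W_j-\mu_j)$ and collect the terms with $r$ centered factors. This gives $\hat S[\phi]=\sum_{r=0}^DU_r$, first for monomials and then by linearity, where $U_0=d^{-1}\sum_z[\phi(\mu(\xi;z))]_J$ and $U_r$ is the $U$-statistic with kernel
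\[
\Phi_r(o_1,\dots,o_r)=\frac1d\sum_z\sum_{\ba}\sum_{|\bj|\le J}c_{\ba,J-|\bj|}(z)\prod_{l=1}^r\{W_{j_l,\alpha_l}(o_l;z)-\mu_{j_l,\alpha_l}(z)\}.
\]
This kernel is symmetric and has mean zero in each argument. Thus the $U_r$ are uncorrelated, and $\Var U_r=\binom nr^{-1}\EE\Phi_r^2$.

\emph{Variance.} Centering an argument is an orthogonal projection. So $\EE\Phi_r^2$ can only increase if we replace each factor $W-\mu$ by $W$. After this replacement, the terms with different $z$ have disjoint supports. For $\alpha\ge2$,
\[
|W_{j,\alpha}(O;z)|\le Cd\,\one(Z=z)(1+|Y|)\,h_j^{-1}\one(|X|\le2h_j),
\]
while $W_{0,1}=d\,\one(Z=z)$ and $W_{j,1}=0$ for $j\ge1$. In all cases,
\[
\EE|W_{j,\alpha}W_{j',\alpha'}|\le\frac{Cd}{\max(h_j,h_{j'})}=\frac{Cd\,2^{-|j-j'|/2}}{(h_jh_{j'})^{1/2}} .
\]
Apply Lemma~\ref{lemcount}(iii) to $e_{j,\alpha}=(h_j/d)^{1/2}W_{j,\alpha}$ and use \eqref{coef}. We obtain
\[
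\EE\Phi_r^2\le C^rd^{r-1}b^{-r}\sum_{|\bj|\le J}2^{|\bj|}\le\frac{2C^r}h\Big(\frac db\Big)^{r-1}\binom{J+r-1}{r-1}.
\]
Since $\binom nr^{-1}\le r!\,(2/n)^r$ and $\binom{J+r-1}{r-1}\le(J+r-1)^{r-1}/(r-1)!$,
\[
\Var U_r\le\frac C{nh}\Big(\frac{C(J+r-1)}{Nb}\Big)^{r-1}.
\]
If every $c_{\alpha,k}(z)$ in $U_1$ is replaced by $\partial_\alpha\phi(\theta_z)$, the sum over $j$ telescopes, and $U_1$ becomes the first term of \eqref{lin} minus its mean. By the same calculation and \eqref{coef}, this term has variance at most $C/(nh)$, and its difference from $U_1$ has variance at most $Cb^{2s}/(nh)$. This proves \eqref{Rvar}.

\emph{Mean.} The mean of the first term of \eqref{lin} is $O(h^s)$ by \eqref{kbias}. The difference $\phi(\theta_z)-[\phi(\mu(\xi))]_J$ is the sum of the coefficients of $\phi(\mu(\xi))$ of orders above $J$. Expand $\phi$ around $\mu_0$. The linear part contributes
\[
\nabla\phi(\mu_0)^\top\sum_{j>J}\mu_j=\nabla\phi(\theta_z)^\top\{\theta_z-\EE V_h(O;z)\}+O(b^sh^s).
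\]
By \eqref{cauchy} and Lemma~\ref{lemcount}(i), the part of degree $r\ge2$ contributes at most
\[
(Cb^s)^r\sum_{|\bj|\ge J}2^{-s|\bj|}\le Ch^s(Cb^s)^{r-1}\binom{J+r-1}{r-1}
\]
in absolute value. Summing over $r$ and averaging over $z$ proves \eqref{Rmean}.
\end{proof}

The lemma applies to all the polynomials $\phi_w$ and $w$, with $A$ depending only on $B$. Indeed, if $v\in\mathbb C$ lies within $1/(2B)$ of $[1/B,B]$, then $|1-v/B|\le1-1/(2B^2)$, so $|p_D(v)|\le2B$. We decrease $b_*$ so that $Cb_*^s\le1/2$ in \eqref{Rmean}. Since $S[w]\ge B^{-2}$ and $\hat\tau[w]$ is clipped, \eqref{approx} gives
\begin{equation}\label{ratio}
|\hat\tau[w]-\tau[w]|\le C\big\{|\hat S[\phi_w]-S[\phi_w]|+|\hat S[w]-S[w]|+e^{-(D-1)/B^2}\big\}.
\end{equation}
The last term is absent for $w=f_0f_1$.

We turn to the tools for the lower bounds. Let $\nu$ be the uniform distribution of $(x,y)$ on $[-1,1]\times\{-1,1\}$. Call $g$ a \emph{perturbation} if $|g|\le1$ and $\int g\,d\nu=0$. Given perturbations $g_1,\dots,g_d$, let $Z$ be uniform and let $(X,Y)$ have law $(1+g_z)\nu$ given $Z=z$. If $g_z(x,y)=-u(x)+yv(x)$, then
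\begin{equation}\label{param}
f(\cdot,z)=(1-u)/2,\qquad m(\cdot,z)=v/(1-u).
\end{equation}
A random perturbation defines a prior, under which $g_1,\dots,g_d$ are independent copies of it.

\begin{lemma}\label{lemmix}
Let $g$ and $g'$ be random perturbations with $\PP(g=0)\ge1/2$. Let $Q$ and $Q'$ be the marginal laws of the sample under the two priors. Then $\TV(Q,Q')^2\le8d\,\Omega$, where
\[
\Omega=\sum_{r\ge1}\frac{(2N)^r}{r!}\big\|\EE g^{\otimes r}-\EE (g')^{\otimes r}\big\|^2_{L^2(\nu^r)}.
\]
The same holds with any other probability measure in place of $\nu$.
\end{lemma}

\begin{proof}
First let the sample size be Poisson with mean $2n$. The cells are then independent. Relative to a Poisson process with intensity $2N\nu$, a cell with perturbation $g$ has likelihood $\prod_i\{1+g(X_i,Y_i)\}$. The inner product of two such likelihoods is $\exp(2N\langle g,g'\rangle)$. Expanding the exponential shows that the two mixture densities $\pi,\pi'$ of a cell satisfy $\|\pi-\pi'\|^2=\Omega$. As $\pi\ge1/2$, we get $\|\sqrt\pi-\sqrt{\pi'}\|^2\le2\Omega$. Squared Hellinger distance is subadditive over the cells, so the total variation distance in the Poisson experiment is at most $(2d\,\Omega)^{1/2}$. Total variation is nondecreasing in the sample size, and the Poisson size is at least $n$ with probability at least $1/2$. Hence $\TV(Q,Q')\le2(2d\,\Omega)^{1/2}$.
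\end{proof}

We use the lemma through the method of two fuzzy hypotheses \citep[Section 2.7.4]{Tsy}, in the following form.
\begin{quote}
$(*)$ Suppose that $d\,\Omega\le1/32$. Suppose that an estimand is at most $t$ with probability at least $7/8$ under one prior, and at least $t+\delta$ with probability at least $7/8$ under the other. Then every estimator has worst-case root mean squared error at least $c\delta$.
\end{quote}
Indeed, $\TV\le1/2$, so the two error probabilities of the test $\one(\hat\tau>t+\delta/2)$ sum to at least $1/2$. Under one of the priors, the estimation error is then at least $\delta/2$ with probability at least $1/8$.

Fix a smooth function $\psi$ on $[0,\infty)$ that equals $1$ on $[0,1/2]$, vanishes on $[1,\infty)$, and has integral zero. For $b\le1$ and $h_j=2^{-j}b$, put
\[
\psi_j(x)=h_j^s\,\psi(|x|/h_j),\qquad\psi_j^+(x)=\psi_j(x)\one(x>0).
\]

\begin{lemma}\label{lembump}
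If $|c_j|\le1$, then $F=\sum_{j=0}^Jc_j\psi_j$ satisfies $\|F\|_\infty\le Cb^s$ and $\|F\|_s\le C$ on $[-1,1]$, uniformly in $J$ and $b$. Moreover, $\int|\psi_j\psi_{j'}|\le C(h_jh_{j'})^{s+1/2}2^{-|j-j'|/2}$.
\end{lemma}

\begin{proof}
The first bound is a geometric sum. The derivatives of $\psi_j$ vanish outside the set $h_j/2<|x|<h_j$, and these sets are disjoint. Hence $|F^{(k)}(x)|\le C|x|^{s-k}$ for $1\le k\le\ell+1$. This bounds the first $\ell$ derivatives, and integrating the case $k=\ell+1$ gives $|F^{(\ell)}(x)-F^{(\ell)}(x')|\le C|x-x'|^{s-\ell}$. Finally, $\int|\psi_j\psi_{j'}|\le C(h_jh_{j'})^s\min(h_j,h_{j'})$.
\end{proof}

Below, $a>0$ is a small constant, and $\zeta$ is a Bernoulli$(1/2)$ variable independent of the other random variables in the prior.

\subsection{Proof of Theorem \ref{thm2}}

The middle inequality holds because $\tau_4=\tau$ on $\cP_d^c$.

\emph{Upper bound.} With $D=2$, Lemma~\ref{lemmain} and \eqref{ratio} give
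\[
\EE(\hat\tau_4-\tau_4)^2\le Ch^{2s}(1+Jb^s)^2+\frac C{nh}\Big(1+\frac{J+1}{Nb}\Big).
\]
Let $\beta_-=\min(1,L/N)$ and $\beta_+=\max(1,L/N)$. Take
\[
h=b_*\Big\{\frac{\beta_+}{n(1+L\beta_-^s)^2}\Big\}^{1/(2s+1)},
\]
which is at most $b_*$ because $nN\ge1$. Let $J\ge0$ be the least integer with $b=2^Jh\ge b_*\beta_-/2$. Either $J=0$ or $b\le b_*\beta_-$, so $b\le b_*$. Since $\beta_+\ge1/N$, we have $J\le\log_2(1/h)\le CL$. It follows that $Jb^s\le CL\beta_-^s$ and $(J+1)/(Nb)\le C\beta_+$. The root mean squared error is therefore at most
\[
Cr_n\{\beta_+^s(1+L\beta_-^s)\}^{1/(2s+1)}=Cr_n(\beta_+^s+\Lambda)^{1/(2s+1)}\le Cr_n(1+2\Lambda)^{1/(2s+1)} .
\]

\emph{The lower bound $cr_n$.} Take $b=n^{-1/(2s+1)}$, and compare $g_z=0$ for all $z$ with $g_z=ay\psi_0^+$ for all $z$. Both distributions lie in $\cP^c_d$ for small $a$. Their effects differ by $ar_n$, and the Kullback--Leibler divergence between the samples is at most $Ca^2nb^{2s+1}=Ca^2$. The two-point method gives $\cR(\tau;\cP^c_d)\ge cr_n$. We may therefore assume that $\Lambda\ge1$.

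\emph{The priors.} For an integer $J\ge0$, put
\[
b=2^{-J(2s+1)/(2s)},\qquad H=2^{-J}b^2,\qquad\text{so that}\quad h_jh_{J-j}=H,\quad H^{2s+1}=b^{6s+2}.
\]
Choose the least $J$ with $nN(J+1)H^{2s+1}\le1$. At $J=0$ the left side is $nN\ge1$, and its consecutive values have bounded ratios. Hence
\begin{equation}\label{choice}
nN(J+1)H^{2s+1}\asymp1,\qquad J+1\asymp L .
\end{equation}
Also $b\le(nN)^{-1/(6s+2)}$, and $\Lambda\ge1$ means that $N\le L^{1+1/s}$. As $L=\log(enN)$, it follows that $Nb\le C$.

Let $\epsilon$ and $\epsilon'$ each be uniform on $\{-1,1\}^{J+1}$, and define
\[
G=a\zeta\sum_{j=0}^J\epsilon_j\psi_j,\qquad u=a\zeta\sum_{j=0}^J\epsilon_j'\psi_{J-j}^+,\qquad g=-u+y\,m\,(1-u).
\]
Under prior 0, $\epsilon$ and $\epsilon'$ are independent and $m=G$. Under prior 1, $\epsilon'=\epsilon$ and $m=G+\gamma$, where
\[
\gamma=\EE_1(Gu)=\frac{a^2}2\sum_{j=0}^J\psi_j\psi^+_{J-j}.
\]
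The function $\gamma$ vanishes for $x<0$, and on $(0,h_J/2]$ it equals the constant
\[
\delta=a^2(J+1)H^s/2 .
\]
On $(0,1]$ it is an average of products of functions covered by Lemma~\ref{lembump}, so $\|\gamma\|_s\le Ca^2$ and $\|\gamma\|_\infty\le Ca^2b^{2s}$ there. The function $\gamma-\delta\one(x>0)$ vanishes for $x\le h_J/2$, so it has H\"older norm at most $Ca^2$ on $[-1,1]$. For small $a$, both priors are therefore supported in $\cP_d^c$, with effects $0$ and $\delta$. Under prior 0 we have $g=0$ whenever $\zeta=0$.

\emph{The moments.} The choice of $\gamma$ gives $\EE_0g=\EE_1g=0$. The function $g$ vanishes for $|x|>b$, and satisfies
\[
|g|\le Cab^s,\qquad|g-(yG-u)|\le Ca^2b^{2s}.
\]
Each of $G$ and $u$ has the same law under the two priors. The second moments of $yG-u$ thus differ only through the cross term $\EE_1(G\otimes u)=\frac{a^2}2\sum_j\psi_j\otimes\psi_{J-j}^+$. By Lemma~\ref{lembump}, its squared norm is at most $Ca^4H^{2s+1}\sum_{j,j'}2^{-|j-j'|}$. Consequently
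\[
\|\EE_1g^{\otimes2}-\EE_0g^{\otimes2}\|^2\le Ca^4\{(J+1)H^{2s+1}+b^{6s+2}\}.
\]
For $r\ge3$ we use only $\|g\|^2\le Ca^2b^{2s+1}$. Since $Nb\le C$, these terms contribute at most $Ca^6N^3b^{6s+3}\le Ca^4N^2b^{6s+2}$ to $\Omega$. Altogether,
\[
d\,\Omega\le Ca^4nN(J+1)H^{2s+1}\le Ca^4\le1/32
\]
for small $a$. By $(*)$ and \eqref{choice}, the minimax error is at least
\[
c\delta\ge cL(nNL)^{-s/(2s+1)}=cr_n\Lambda^{1/(2s+1)}.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm1}}

\emph{Upper bound in (a).} Here $\log n\le L\le3\log n$. Take $h=n^{-1/(2s+1)}$ and $D=\lceil B^2\log n\rceil+1$, so that the last term of \eqref{ratio} is at most $1/n$. Let $A_1$ be a large constant, and let $J\ge0$ be the least integer with $b=2^Jh\ge A_1L/N$.

Suppose first that $2A_1L/N\le b_*$. Then $b\le b_*$, and $J+D\le CL$ with $C$ independent of $A_1$. We fix $A_1$ so large that the sum in \eqref{Rvar} is at most one. Either $J=0$ or $b\le2A_1L/N$, so $Jb^s\le C\Lambda$. By Lemma~\ref{lemcount}(ii), the sum in \eqref{Rmean} is at most $(1-Cb^s)^{-J-1}\le Ce^{C\Lambda}$. The bound follows from \eqref{ratio}. If instead $2A_1L/N>b_*$, then $\Lambda\ge c\log n$. In that case $r_ne^{C\Lambda}\ge1$ for large $C$, and any clipped estimator satisfies the bound.

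\emph{Upper bound in (b).} Let $\varepsilon\le b_*$ be a small constant. Take $h=n^{-1/(2s+1)}$, $b=2^Jh\in(\varepsilon/2,\varepsilon]$ and $D=\lfloor\varepsilon M\rfloor$. If $D<2$, then $M$ is bounded and there is nothing to prove. Otherwise, since $J\le2\log n$ and $M\le\log n$, the sum in \eqref{Rmean} is at most $Cn^{C\varepsilon^s}$. The sum in \eqref{Rvar} is at most
\[
D\{C(e+N^{-1}\log n)\}^D\le n^{C\varepsilon}\log n .
\]
For small $\varepsilon$, \eqref{ratio} gives an error of at most $Cr_n^{1/2}+Ce^{-D/B^2}\le Ce^{-cM}$.

\emph{A reduction for the lower bounds.} By Theorem~\ref{thm2}, $\cR(\tau_k;\cP_d)\ge cr_n$. This proves (a) when $\Lambda\le1$, and (b) when $N\ge\log n$. In the remaining cases $N$ is at most a power of $\log n$, so $d^{-1/2}\le r_n$.

We will use two priors $g_\pm=-u\pm yv$. The random functions $u$ and $v$ will vanish for $x<0$, have H\"older norm at most $Ca$ on $(0,1]$, and satisfy $\int u=0$ and $\EE v(0^+)\ge0$. By \eqref{param}, both priors are supported in $\cP_d$ for small $a$, which we now fix. Put
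\[
\delta=\EE\frac{v(0^+)}{1-u(0^+)}=\sum_{l\ge0}\EE\{v(0^+)u(0^+)^l\}.
\]
The weights $f_Z$ and $f_0$ are constant. So under $g_+$, the estimand $\tau_1=\tau_2$ is an average of $d$ bounded independent variables with mean $\delta$. Also $\tau[f_1]=\sum_zv_z(0^+)/\sum_z\{1-u_z(0^+)\}$, where the numerator has nonnegative mean and the denominator is at least $d/2$. If $\delta>0$, Chebyshev's inequality shows that $\tau_1,\tau_2,\tau_3$ all exceed $\delta/2-Cd^{-1/2}$ with probability at least $7/8$. Under $g_-$ the signs are reversed. Combining $(*)$ with $\cR(\tau_k;\cP_d)\ge cr_n\ge cd^{-1/2}$, we conclude that
\begin{equation}\label{reduce}
d\,\Omega\le1/32\quad\Longrightarrow\quad\cR(\tau_k;\cP_d)\ge c\delta .
\end{equation}

\emph{Lower bound in (a).} We have $L\le N\le L^{1+1/s}$. Let $\eta\in(0,1)$ be a small constant. The constants below do not depend on $\eta$ until we fix it. Put
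\[
b=\eta L/N,\qquad\Gamma=Lb^s=\eta^s\Lambda,\qquad\lambda=Nb^{2s+1}.
\]
Then $\Gamma\le L$, $\lambda\le\eta\Gamma$ and $\lambda L=\eta\Gamma^2$. Let $1\le J\le2L$, let $\omega$ be uniform on $[0,2\pi]$, and define
\[
u=a\zeta\sum_{j=1}^J\cos(j\omega)\,\psi_j^+,\qquad v=a\zeta\sum_{j=1}^J\cos\{(j-J)\omega\}\,\psi_j^+ .
\]
By Lemma~\ref{lembump}, these functions have the properties required above.

Expand $\EE g_+^{\otimes r}-\EE g_-^{\otimes r}$ according to the set $I\subset\{1,\dots,r\}$ of positions occupied by $v$. Only sets of odd size remain. For such a set, the coefficient of $\big(\prod_{l\in I}y_l\big)\psi^+_{j_1}\otimes\dots\otimes\psi^+_{j_r}$ has absolute value
\[
a^r\,\Big|\EE\prod_{l\in I}\cos\{(j_l-J)\omega\}\prod_{l\notin I}\cos(j_l\omega)\Big|\le1 .
\]
It vanishes unless $\sum_l\sigma_lj_l=J\sum_{l\in I}\sigma_l$ for some signs $\sigma_l$. Because $|I|$ is odd, this forces $|\bj|\ge J$. Lemma~\ref{lembump} and parts (iii) and (i) of Lemma~\ref{lemcount} now give
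\[
\|\EE g_+^{\otimes r}-\EE g_-^{\otimes r}\|^2\le(Cb^{2s+1})^r\sum_{|\bj|\ge J}2^{-(2s+1)|\bj|}\le(Cb^{2s+1})^r\binom{J+r-1}{r-1}2^{-(2s+1)J}.
\]
By Lemma~\ref{lemcount}(ii), there is a constant $C_1\ge1$ such that
\begin{equation}\label{omega}
d\,\Omega\le Cd\lambda\,2^{-(2s+1)J}e^{C\lambda+C\sqrt{\lambda J}}\le C_1nh_J^{2s+1}e^{C_1\sqrt\eta\,\Gamma}.
\end{equation}

Next we bound $\delta$. As functions of $\omega$, both $u(0^+)$ and $v(0^+)$ have nonnegative Fourier coefficients. We obtain a lower bound on $\EE\{v(0^+)u(0^+)^l\}$ by keeping only $e^{ij\omega}/2$ from each cosine in $u$, and only $e^{i(j-J)\omega}/2$ from each cosine in $v$. The surviving terms correspond to the $\binom{J-1}l$ ways of writing $J$ as an ordered sum of $l+1$ positive integers. Thus
\begin{equation}\label{sep}
\delta\ge\frac12\sum_{l\ge0}\binom{J-1}l\Big(\frac{ab^s}2\Big)^{l+1}2^{-Js}=\frac a4\,h_J^s\Big(1+\frac{ab^s}2\Big)^{J-1}.
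\end{equation}

Define $h_*$ by $C_1nh_*^{2s+1}e^{C_1\sqrt\eta\,\Gamma}=1/32$, and choose $J$ with $h_*/2<2^{-J}b\le h_*$. We check that this $J$ is admissible. If $3C_1\sqrt\eta\le s$, then $e^{C_1\sqrt\eta\,\Gamma}\le n^s$. Hence $h_*\ge2/n$ for large $n$, and $J\le\log_2n\le2L$. Also $b\ge\eta L^{-1/s}$ and $h_*\le n^{-1/(2s+1)}$. Hence $J-1\ge L/\{3(2s+1)\}$ once $n$ is large, depending on $\eta$.

With this choice, \eqref{omega} gives $d\,\Omega\le1/32$, and \eqref{sep} gives
\[
\delta\ge c\,h_*^se^{c_1\Gamma}\ge c\,r_n\exp\{(c_1-C_1\sqrt\eta)\Gamma\},
\]
where $c_1>0$ does not depend on $\eta$. Fix $\eta$ so that also $C_1\sqrt\eta\le c_1/2$. Since $\Gamma=\eta^s\Lambda$, the claim follows from \eqref{reduce}.

\emph{Lower bound in (b).} We have $N<\log n$. Take $b=1$ and $D=\lceil A_2M\rceil$, with $A_2$ a large constant, and let
\[
u=a\zeta\cos(\omega)\,\psi_0^+,\qquad v=a\zeta\cos(D\omega)\,\psi_0^+ .
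\]
By the same frequency argument, a moment with an odd number of factors $v$ vanishes unless it has at least $D$ factors $u$. Put $\beta=e+N^{-1}\log n$. Then $N^{-1}\log n\ge\beta/4$, so $D/N\ge A_2\beta/(4\log\beta)\ge A_2\sqrt\beta/4$. Recall that $\sum_{r\ge D}x^r/r!\le(ex/D)^D$ for $0<x\le D$. For large $A_2$,
\[
d\,\Omega\le d\sum_{r>D}\frac{(CN)^r}{r!}\le Cn\Big(\frac{CN}D\Big)^D\le Cn\beta^{-D/2}\le Cn^{1-A_2/2}\le\frac1{32}.
\]
All terms in the series for $\delta$ are nonnegative, and the term $l=D$ gives $\delta\ge\frac12(a/2)^{D+1}\ge ce^{-CM}$. Apply \eqref{reduce}.\qed

\subsection{Proof of Theorem \ref{thm3}}

Since $\Lambda\to0$, we have $L\asymp\log n$. Either $J=0$ and $b=h$, or $b^s\le2^s\Lambda^{1/2}/L$. Hence $b\to0$, $J+D\le CL$, and
\[
(J+1)b^s\le h^s+C\Lambda^{1/2}\to0,\qquad\frac{J+D}{Nb}\le C\Lambda^{1/(2s)}\to0 .
\]
Take $w=f_Z$, for which $\hat S[w]=1$. By Lemmas~\ref{lemmain} and~\ref{lemcount}(ii), the remainder in \eqref{lin} has mean $o(h^s)$ and variance $o(1/(nh))$, so it is $o_p((nh)^{-1/2})$. By \eqref{approx}, the value and the gradient of $\phi_w$ at $\theta_z$ differ from those of $f_Z\Delta$ by $O(n^{-1}\log n)$. We may therefore replace $\phi_w$ by $f_Z\Delta$ in $S[\phi_w]$ and in the linear term of \eqref{lin}. The function $f_Z\Delta=f_Z(q_1/f_1-q_0/f_0)$ is homogeneous of degree one, so $\nabla(f_Z\Delta)^\top\theta_z=f_Z(z)\Delta(z)$. It follows that
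\[
\hat S[\phi_w]=\frac1{nd}\sum_{i,z}\nabla(f_Z\Delta)(\theta_z)^\top V_h(O_i;z)+o_p((nh)^{-1/2})=\tilde\tau+o_p((nh)^{-1/2}).
\]
Clipping is inactive with probability tending to one, which proves the first claim.

The summands of $\tilde\tau$ are independent. They have mean $\tau_1+O(h^s)$, variance $(\Sigma_n+o(1))/h$ and fourth moment $O(h^{-3})$, and $\Sigma_n$ is bounded away from zero. The Lyapunov ratio is $O(1/(nh))$, and the bias is negligible when $nh^{2s+1}\to0$.\qed

\subsection{Proof of Proposition \ref{prop}}

Both parts use the priors in the proof of Theorem~\ref{thm2} with $J=0$, for which $\EE_0g=\EE_1g=0$.

(a) Take $b=1$ and $a^2=c\min\{1,\sqrt d/(n\bar h)\}$, with $c$ small. The effects are $0$ and $a^2/2$. The estimator sees the experiment in which all points with $|x|>\bar h$ are merged into one atom. In that experiment $g$ is replaced by the function $\bar g$ that equals $g$ on the window and equals the $\nu$-average of $g$ over $|x|>\bar h$ on the atom. Since $\int g\,d\nu=0$, the latter value is $O(a\bar h)$. Hence $\|\bar g\|^2\le Ca^2\bar h$, and $\bar g$ still has mean zero under both priors. As $Na^2\bar h\le c/\sqrt d$,
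\[
d\,\Omega\le d\sum_{r\ge2}\frac{(CNa^2\bar h)^r}{r!}\le Cd(Na^2\bar h)^2\le\frac1{32}.
\]
Apply $(*)$.

(b) Take $b=(d/n^2)^{1/(2s+2)}$, so that $Nb\le1$. Replace $u$ by $a\zeta\epsilon_0'b^{-s}\psi_0^+$, which keeps $f$ between $1/B$ and $B$. Then $\gamma=\EE_1(Gu)=\frac12a^2b^s\psi(x/b)^2$ for $x>0$. Both priors satisfy \eqref{const}, with effects $0$ and $a^2b^s/2$. The norms of $g$ and $u$ are at most $Cab^{1/2}$, and $\|g+u\|\le Cab^{s+1/2}$. Telescoping gives $\|g^{\otimes r}-(-u)^{\otimes r}\|\le r(Ca)^rb^{s+r/2}$. Since $u$ has the same law under both priors,
\[
d\,\Omega\le d\,b^{2s}\sum_{r\ge2}\frac{(Ca^2Nb)^r}{r!}\le Ca^4dN^2b^{2s+2}=Ca^4 .
\]
Apply $(*)$ with $a$ small.\qed

\end{document}
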